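# Sharp error estimates for the penalization of Dirichlet optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Robin penalization, with parameter $\varepsilon$, of box constrained Dirichlet control problems for semilinear elliptic equations, near a local solution satisfying the second order sufficient condition. For Hölder data on a convex polytope of any dimension, with largest dihedral angle $\omega$, the $L^2$ error of the control is $O(\varepsilon^{\min\{1,\pi/\omega-1/2\}})$, with an extra factor $|\log\varepsilon|^{1/2}$ if $\omega=2\pi/3$. This bound is attained. We also treat $L^q$ norms and less regular data, and we prove $L^2$ estimates on nonconvex polygons. On an arbitrary bounded convex domain the error is $o(\varepsilon^{1/2})$ in $L^2$, and it is $O(\varepsilon)$ in $L^1$ if the source of the adjoint equation has bounded variation.

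**Mathematics Subject Classification.** 49M30, 49K20, 35B25, 35J25.

**Keywords.** Dirichlet optimal control, Robin penalization, sharp error estimates, nonsmooth domains.

## 1. Introduction

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded Lipschitz domain with connected boundary $\Gamma$. Given $N>0$ and real numbers $\alpha<\beta$, consider the control problem

$$
(P)\quad\begin{cases}\min J(u)=\displaystyle\int_\Omega L(x,y_u)\,dx+\frac N2\int_\Gamma u^2\,d\sigma,\\[1mm] u\in U_{ad}=\{u\in L^2(\Gamma):\alpha\le u\le\beta\},\\ -\Delta y_u+a(x,y_u)=0\text{ in }\Omega,\qquad y_u=u\text{ on }\Gamma,\end{cases}
$$

and its penalized version

$$
(P_\varepsilon)\quad\begin{cases}\min J_\varepsilon(u)=\displaystyle\int_\Omega L(x,y_{\varepsilon,u})\,dx+\frac N2\int_\Gamma u^2\,d\sigma,\qquad u\in U_{ad},\\[1mm] -\Delta y_{\varepsilon,u}+a(x,y_{\varepsilon,u})=0\text{ in }\Omega,\qquad \varepsilon\partial_\nu y_{\varepsilon,u}+y_{\varepsilon,u}=u\text{ on }\Gamma.\end{cases}
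$$

We ask how fast local solutions $\bar u_\varepsilon$ of $(P_\varepsilon)$ approach a local solution $\bar u$ of $(P)$ that satisfies the second order sufficient condition.

Convergence of this method was proved for the Navier–Stokes equations in [12], and $L^2$ orders up to $1/2$ were obtained for unconstrained linear problems in [3]. The best estimate that we know is that of Casas, Mateos and Raymond [5, Thm. 2.1]. For a convex polygon with largest angle $\omega$ and data in $L^p(\Omega)$, $p>2$, it reads

$$\|\bar u-\bar u_\varepsilon\|_{L^2(\Gamma)}\le C\varepsilon^{\min\{1-1/p,\ \pi/(2\omega)\}}.\tag{1.1}$$

We improve (1.1) in three ways.

- We replace $\pi/(2\omega)$ by the larger exponent $\pi/\omega-1/2$, on convex polytopes of every dimension (with $p>n$). For Hölder data we find the exact worst case order, including the logarithm at $\omega=2\pi/3$. Corresponding results hold in $L^q(\Gamma)$.
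- In the plane, convexity is not needed for the $L^2$ estimate. A re-entrant corner at which the adjoint flux is unbounded does not lower the order. With Hölder data the order on an L-shaped domain is then $\varepsilon$.
- We treat all bounded convex domains. If the source of the adjoint equation has bounded variation, the method is of first order in $L^1(\Gamma)$, whatever the corners.

We also show that the exact order in the test problem of [5, Sect. 8] is $5/6$. The value suggested there is $2/3$.

The closest related results concern regularity and finite elements for linear-quadratic problems. Apel, Mateos, Pfefferer and Rösch [1, 2] identified the corner exponents used below, and showed that a constrained control is normally constant near a re-entrant corner. Pfefferer and Vexler [16] showed that on convex polyhedra only the dihedral angles matter. For smooth data, their regularity results could be inserted in the argument of [5] to approach our $L^2$ order on convex polygons and polyhedra. This would not give the endpoint orders, the lower bounds, or the other classes of domains.

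We use several known ideas. The Robin-to-Dirichlet operator is taken from [5, 7], and the use of $K$-functionals for resolvents is classical [4]. Our stability proof adapts the contradiction argument of Casas and Tröltzsch [6]. The $L^1$ estimate rests on Bernstein's differential inequality for the gradient and on the sign of the boundary curvature, a combination familiar from regularity theory in convex domains [11, 15].

## 2. Assumptions and main results

Fix $p\in(n,\infty)$. The functions $a,L:\Omega\times\mathbb R\to\mathbb R$ are measurable in $x$ and of class $C^2$ in $y$. We always assume the following.

**(A1)** $a(\cdot,0)\in L^p(\Omega)$ and $\partial_ya\ge0$. For each $M$, the derivatives $\partial_ya$ and $\partial^2_{yy}a$ are bounded on $\Omega\times[-M,M]$.

**(A2)** $L(\cdot,0)\in L^1(\Omega)$. For each $M$, $\partial_{yy}^2L$ is bounded on $\Omega\times[-M,M]$, and $|\partial_yL(x,y)|\le\Psi_M(x)$ on this set for some $\Psi_M\in L^p(\Omega)$.

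For $n=2$ these follow from the assumptions of [5]. Some statements also use:

**(A3)** For each $M$, $\partial_ya$ and $\partial_yL$ are Hölder continuous on $\Omega\times[-M,M]$.

We write $\|\cdot\|_q$ for the norm of $L^q(\Gamma)$ and $\Pi$ for the projection onto $[\alpha,\beta]$. Throughout, $0<\varepsilon\le1/2$, and constants do not depend on $\varepsilon$.

Let $\bar u$ be a local solution of $(P)$, in the sense of $L^2(\Gamma)$ or of $L^\infty(\Gamma)$, and let $\bar y=y_{\bar u}$. The adjoint state $\bar\varphi\in H^1_0(\Omega)$ solves

$$-\Delta\bar\varphi=\bar f,\qquad \bar f:=\partial_yL(\cdot,\bar y)-\partial_ya(\cdot,\bar y)\bar\varphi .$$

Put $g=N^{-1}\partial_\nu\bar\varphi$, so that $\bar u=\Pi(g)$ (Lemma 4.1). The critical cone $C_{\bar u}$ consists of the $v\in L^2(\Gamma)$ such that $v=0$ where $g\notin[\alpha,\beta]$, $v\ge0$ where $\bar u=\alpha$, and $v\le0$ where $\bar u=\beta$. As in [5], we always assume that

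$$J''(\bar u)v^2>0\quad\text{for all }v\in C_{\bar u}\setminus\{0\}.\tag{2.1}$$

The form $J''(\bar u)$ is written out in (4.4). A *stationary point* of $(P_\varepsilon)$ is a control satisfying the first order condition (4.3). Every local solution is stationary.

Suppose that $\Omega$ is a convex polytope or a polygon. Its *edges* are its faces of dimension $n-2$, that is, its vertices if $n=2$. Let $\rho$ be the distance to the union of the edges, and let $\omega_e$ be the interior angle at the edge $e$. Define $\lambda=\min_e\lambda_e>1$, where

$$
\lambda_e=\begin{cases}\pi/\omega_e&\text{if }\omega_e<\pi,\\ 2\pi/\omega_e&\text{if }\omega_e>\pi\text{ and }g\text{ is bounded near }e,\\ +\infty&\text{if }\omega_e>\pi\text{ and }g\text{ is unbounded near }e.\end{cases}
$$

For $\mu>1$ and $1<q<\infty$ set

$$
E_q(\mu,\varepsilon)=\begin{cases}\varepsilon^{\mu-1+1/q}&\text{if }\mu<2-1/q,\\ \varepsilon|\log\varepsilon|^{1/q}&\text{if }\mu=2-1/q,\\ \varepsilon&\text{if }\mu>2-1/q.\end{cases}
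$$

**Theorem 2.1.** *Let $\Omega$ be a convex polytope in $\mathbb R^n$ or a polygon in $\mathbb R^2$. There are $\delta,\varepsilon^*>0$ such that, for $\varepsilon<\varepsilon^*$, problem $(P_\varepsilon)$ has a local solution in $\{u\in U_{ad}:\|u-\bar u\|_2<\delta\}$. Let $\bar u_\varepsilon$ be any stationary points in this set. Let $1<q<\infty$, with $q=2$ if $\Omega$ is not convex.*

*(a) We have $\bar u\in C(\Gamma)$ and $\|\bar u-\bar u_\varepsilon\|_\infty\to0$. If $q<p$, then*
$$\|\bar u-\bar u_\varepsilon\|_q\le C\varepsilon^{\min\{1-1/p,\ \lambda-1+1/q\}}.\tag{2.2}$$

*(b) Under* (A3),
$$\|\bar u-\bar u_\varepsilon\|_q\le CE_q(\lambda,\varepsilon).\tag{2.3}$$
*If moreover $\Omega$ is convex and $\lambda<2$, then*
$$\|\bar u-\bar u_\varepsilon\|_\infty\le C\varepsilon^{\lambda-1}.\tag{2.4}$$

Since $\lambda-1/2>\lambda/2$, part (a) contains [5, Thm. 2.1]. For Hölder data, the $L^2$ bound improves from $\varepsilon^{5/6}$ to $\varepsilon$ on a regular pentagon, from $\varepsilon^{3/4}$ to $\varepsilon|\log\varepsilon|^{1/2}$ on a regular hexagon, and from $\varepsilon^{2/3}$ to $\varepsilon^{5/6}$ on a regular octagon.

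**Theorem 2.2.** *Let $\Omega\subset\mathbb R^n$ be any bounded convex domain. The existence statement of Theorem 2.1 holds, and the stationary points described there satisfy $\|\bar u-\bar u_\varepsilon\|_2=o(\varepsilon^{1/2})$. If $\bar f\in BV(\Omega)$, then*
$$\|\bar u-\bar u_\varepsilon\|_q\le C\varepsilon^{1/q}\quad\text{for }1\le q<\infty.\tag{2.5}$$

In a convex domain $\bar y,\bar\varphi\in H^1(\Omega)\cap L^\infty(\Omega)$, by Proposition 5.1(a). So $\bar f\in BV(\Omega)$ if, for instance, $\partial_ya$ is Lipschitz on bounded sets and $L=\frac12(y-y_d)^2$ with $y_d\in BV(\Omega)\cap L^p(\Omega)$.

**Theorem 2.3.** *The following lower bounds hold for small $\varepsilon$.*

*(a) Let $\Omega$ be a convex polytope, $\alpha<0<\beta$, and $e$ an edge with $\omega_e\ge2\pi/3$. Suppose that, on a facet adjacent to $e$ and near a relative interior point of $e$, $|g|$ lies between two positive multiples of $\rho^{\lambda_e-1}$. Then $\|\bar u-\bar u_\varepsilon\|_2\ge cE_2(\lambda_e,\varepsilon)$.*

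*(b) On every domain of Theorem 2.1 there is a problem satisfying* (A1)–(A3) *and* (2.1) *for which* (2.3) *and* (2.4)*, in their stated ranges, also hold in the reverse direction with a constant $c>0$.*

*(c) On every convex polytope, for $1<q<p$ and $s>1-1/p$, there is a problem satisfying* (A1), (A2) *and* (2.1) *whose $L^q$ error is not $O(\varepsilon^s)$.*

*(d) There are a convex planar domain and a problem on it, satisfying* (2.1) *and with $\bar f$ Lipschitz, whose $L^q$ error is not $O(\varepsilon^s)$ for any $1\le q<\infty$ and $s>1/q$.*

Sections 3 and 4 express the two optimality systems through the same operators. Section 5 estimates the effect of the penalization on the adjoint flux. Section 6 transfers these estimates to the controls and proves Theorems 2.1 and 2.2. Theorem 2.3 is proved in Section 7, and the example of [5] is treated in Section 8. The analysis near edges is in Appendix A.

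## 3. State equation

Let $Gf\in H^1_0(\Omega)$ be the solution of $-\Delta Gf=f$. Let $Sv$ be the harmonic extension of $v$, and $S^*$ the adjoint of $S$. The Dirichlet-to-Neumann operator $D$ is the nonnegative self-adjoint operator in $L^2(\Gamma)$ associated with the form $\int_\Omega\nabla Sv\cdot\nabla Sw$ on $H^{1/2}(\Gamma)$. We use the following known facts.

**(F1)** $S$ is bounded from $L^2(\Gamma)$ to $H^{1/2}(\Omega)$ [8, 14]. Hence $\partial_\nu Gf=-S^*f\in L^2(\Gamma)$ for $f\in L^2(\Omega)$.

**(F2)** If $\Omega$ is convex, then $Gf\in H^2(\Omega)$ and $\|\nabla^2Gf\|_{L^2(\Omega)}\le\|f\|_{L^2(\Omega)}$ [11, Ch. 3]. Moreover, the Poisson kernel is at most $C|x-\xi|^{1-n}$. Indeed, it is almost everywhere the inner normal derivative of the Green function [8], and the latter is dominated by the Green function of a supporting half-space at $\xi$.

**(F3)** The domain of $D$ is $H^1(\Gamma)$, and for $v\in H^1(\Gamma)$
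$$C^{-1}\|v\|_{W^{1,q}(\Gamma)}\le\|Dv\|_q+\|v\|_q\le C\|v\|_{W^{1,q}(\Gamma)}.\tag{3.1}$$
This holds for $q=2$ [13], and for all $1<q<\infty$ if $\Omega$ is convex. In the convex case, the left inequality is the solvability of the $L^q$ Neumann problem [9, Thm. 1.1]. The right one is the solvability of the $L^q$ regularity problem. By [17], this follows from the case $q=2$ and from the solvability of the $L^{q'}$ Dirichlet problem, a standard consequence of the kernel bound in (F2).

Define $R_\varepsilon=(I+\varepsilon D)^{-1}$ and

$$K_q(\varepsilon,v)=\inf_{w\in W^{1,q}(\Gamma)}\big(\|v-w\|_q+\varepsilon\|w\|_{W^{1,q}(\Gamma)}\big).$$

The function $z=SR_\varepsilon v$ is characterized by

$$\varepsilon\int_\Omega\nabla z\cdot\nabla\zeta+\int_\Gamma z\zeta=\int_\Gamma v\zeta\quad\text{for all }\zeta\in H^1(\Omega).\tag{3.2}$$

By (F1), the solution of $-\Delta z=f$, $\varepsilon\partial_\nu z+z=v$ is

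$$z=Gf+SR_\varepsilon v+\varepsilon Q_\varepsilon f,\qquad Q_\varepsilon=SR_\varepsilon S^*.\tag{3.3}$$

**Lemma 3.1.** *(a) $R_\varepsilon$ preserves positivity and integrals, and is a contraction in $L^q(\Gamma)$ for $1\le q\le\infty$. For $q<\infty$ it converges strongly to $I$.*

*(b) Whenever* (3.1) *holds and $v\in L^2(\Gamma)\cap L^q(\Gamma)$,*
$$\|R_\varepsilon v-v\|_q\le CK_q(\varepsilon,v),\qquad K_q(\varepsilon,v)\le C\big(\|R_\varepsilon v-v\|_q+\varepsilon\|v\|_q\big).$$

*(c) If $n=2$, then $\|R_\varepsilon v\|_\infty\le C\varepsilon^{-1/2}\|v\|_2$, and $R_\varepsilon v\to v$ uniformly for $v\in C(\Gamma)$.*

*Proof.* (a) Positivity follows from (3.2) with $\zeta=z^-$. The rest follows from $R_\varepsilon1=1$, self-adjointness, interpolation and density.

(b) For Lipschitz $w$ we have $R_\varepsilon w-w=-\varepsilon R_\varepsilon Dw$, which gives the first inequality. For the second, take $w=R_\varepsilon v$, so that $\varepsilon Dw=v-R_\varepsilon v$.

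(c) Combine $\|w\|_\infty^2\le C\|w\|_2\|w\|_{H^1(\Gamma)}$ with $\|R_\varepsilon v\|_{H^1(\Gamma)}\le C\varepsilon^{-1}\|v\|_2$. It follows that $\|R_\varepsilon w-w\|_\infty\le C\varepsilon^{1/2}\|Dw\|_2$ for $w\in H^1(\Gamma)$, and we conclude by density. ∎

Call $q$ *admissible* if $q=2$, or if $\Omega$ is convex and $1\le q\le\infty$. To such a $q$ we associate $m=q$ if $q<\infty$, and $m=p$ if $q=\infty$.

**Lemma 3.2.** *For admissible $q$, the operator $S:L^q(\Gamma)\to L^m(\Omega)$ is compact and $S^*:L^m(\Omega)\to L^q(\Gamma)$ is bounded. If $\Omega$ is convex and $1<\tau<n/(n-1)$, then $S:L^q(\Gamma)\to L^{\tau q}(\Omega)$ is bounded.*

*Proof.* For $q=2$ the first assertion follows from (F1). Let $\Omega$ be convex. The kernel bound gives $S:L^1\to L^\tau$, and the maximum principle gives $S:L^\infty\to L^\infty$. Interpolation yields the last assertion, and duality yields the bounds for $S^*$. Finally, a sequence of harmonic functions bounded in some $L^{m_1}(\Omega)$, $m_1>m$, has a locally uniformly convergent subsequence, which converges in $L^m(\Omega)$. ∎

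For $0\le c\in L^\infty(\Omega)$, let $G_c$ be the Dirichlet solution operator of $-\Delta+c$. Then $|G_cf|\le G|f|$ and

$$(I+Gc)^{-1}=I-G_cc,\qquad (I+cG)^{-1}=I-cG_c.\tag{3.4}$$

These inverses are bounded in $L^m(\Omega)$, $1\le m<\infty$, with bounds depending on $c$ only through $\|c\|_{L^\infty(\Omega)}$. By the resolvent identity, they converge strongly if $c$ converges boundedly almost everywhere.

The Dirichlet state is the bounded solution of $y_u+Ga(\cdot,y_u)=Su$. Existence and uniqueness of $y_u$ and $y_{\varepsilon,u}$ follow from monotonicity; see [18, Ch. 4], and consider $y_u-Su$ in the Dirichlet case.

**Lemma 3.3.** *The states $y_u$ and $y_{\varepsilon,u}$ are bounded in $L^\infty(\Omega)$, uniformly in $u\in U_{ad}$ and $\varepsilon$. For $u,v\in U_{ad}$,*
$$(I+Gc)(y_{\varepsilon,u}-y_v)=S(R_\varepsilon u-v)-\varepsilon Q_\varepsilon a(\cdot,y_{\varepsilon,u}),\tag{3.5}$$
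*where $c=\int_0^1\partial_ya(\cdot,y_v+t(y_{\varepsilon,u}-y_v))\,dt$. The same holds for $\varepsilon=0$, with $y_{0,u}=y_u$ and $R_0=I$. If $\varepsilon_k\to0$ and $u_k\in U_{ad}$ converge weakly to $u$ in $L^2(\Gamma)$, then $y_{\varepsilon_k,u_k}\to y_u$ in $L^2(\Omega)$.*

*Proof.* By comparison, all the states are bounded in modulus by $\|u\|_\infty+z$, where $z\in L^\infty(\Omega)$ solves $-\Delta z=|a(\cdot,0)|$, $\partial_\nu z+z=0$. Formula (3.3) gives (3.5). For the last claim, note that $R_{\varepsilon_k}u_k\rightharpoonup u$ and that $S$ is compact. ∎

## 4. First order optimality conditions

Set $b(x,y)=\partial^2_{yy}L(x,y)-\bar\varphi(x)\partial^2_{yy}a(x,y)$.

**Lemma 4.1.** *For $u\in U_{ad}$ and $z=y_u-\bar y$,*
$$J(u)-J(\bar u)=N\int_\Gamma(\bar u-g)(u-\bar u)+\frac N2\|u-\bar u\|_2^2+\int_\Omega\int_0^1(1-t)\,b(x,\bar y+tz)\,z^2\,dt\,dx.\tag{4.1}$$
*In particular $\bar u=\Pi(g)$.*

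*Proof.* Multiply $z+G(a(\cdot,y_u)-a(\cdot,\bar y))=S(u-\bar u)$ by $\bar f$ and integrate. Since $G\bar f=\bar\varphi$ and $S^*\bar f=-Ng$,

$$\int_\Omega\partial_yL(\cdot,\bar y)z=-N\int_\Gamma g(u-\bar u)-\int_\Omega\bar\varphi\,\big(a(\cdot,y_u)-a(\cdot,\bar y)-\partial_ya(\cdot,\bar y)z\big).$$

Taylor's formula gives (4.1). Its last two terms are $O(\|u-\bar u\|_2^2)$ by (3.5). Hence $\int_\Gamma(\bar u-g)(u-\bar u)\ge0$ for all $u\in U_{ad}$. ∎

The penalized adjoint state solves $-\Delta\varphi_{\varepsilon,u}=f_{\varepsilon,u}$, $\varepsilon\partial_\nu\varphi_{\varepsilon,u}+\varphi_{\varepsilon,u}=0$, where

$$f_{\varepsilon,u}=\partial_yL(\cdot,y_{\varepsilon,u})-\partial_ya(\cdot,y_{\varepsilon,u})\varphi_{\varepsilon,u}.$$

Comparison as in Lemma 3.3 bounds $\varphi_{\varepsilon,u}$ uniformly in $L^\infty(\Omega)$, and therefore $f_{\varepsilon,u}$ in $L^p(\Omega)$. By (3.3),

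$$\varphi_{\varepsilon,u}=Gf_{\varepsilon,u}+\varepsilon Q_\varepsilon f_{\varepsilon,u}.\tag{4.2}$$

The usual first order condition for $(P_\varepsilon)$ ([5, Lem. 4.2], [18, Ch. 4]) thus reads

$$u=\Pi\Big(-\frac{\varphi_{\varepsilon,u}}{N\varepsilon}\Big)=\Pi(R_\varepsilon g_{\varepsilon,u}),\qquad g_{\varepsilon,u}=-N^{-1}S^*f_{\varepsilon,u}.\tag{4.3}$$

Let $\bar c=\partial_ya(\cdot,\bar y)$, $\bar b=b(\cdot,\bar y)$ and $T=(I+\bar cG)^{-1}\bar b\,(I+G\bar c)^{-1}$. With $\xi_v=(I+G\bar c)^{-1}Sv$, the second derivative of $J$ is

$$J''(\bar u)v^2=N\|v\|_2^2+\int_\Omega\bar b\,\xi_v^2=N\|v\|_2^2+\int_\Gamma v\,S^*TSv.\tag{4.4}$$

For admissible $q$ define the residuals

$$\eta_q(\varepsilon)=\|\Pi(R_\varepsilon g)-\Pi(g)\|_q,\qquad \sigma_q(\varepsilon)=\varepsilon+\|S(R_\varepsilon\bar u-\bar u)\|_{L^m(\Omega)}.$$

Both $\eta_2$ and $\sigma_2$ tend to zero with $\varepsilon$.

**Lemma 4.2.** *Let $q$ be admissible. There are operators $T_{\varepsilon,u}$, uniformly bounded in $L^m(\Omega)$, such that for $u\in U_{ad}$*
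$$\|f_{\varepsilon,u}-\bar f-T_{\varepsilon,u}SR_\varepsilon(u-\bar u)\|_{L^m(\Omega)}\le C\sigma_q(\varepsilon).\tag{4.5}$$
*If $y_{\varepsilon_k,u_k}\to\bar y$ almost everywhere, then $T_{\varepsilon_k,u_k}\to T$ strongly. Moreover,*
$$\|g_{\varepsilon,u}-g\|_2\le C\big(\|u-\bar u\|_2+\sigma_2(\varepsilon)\big).\tag{4.6}$$

*Proof.* Put $z=y_{\varepsilon,u}-\bar y$, $d=\partial_ya(\cdot,y_{\varepsilon,u})$ and $\tilde b=\int_0^1b(\cdot,\bar y+tz)\,dt$. Then $f_{\varepsilon,u}-\bar f=\tilde bz-d(\varphi_{\varepsilon,u}-\bar\varphi)$. By (4.2) and (3.5),

$$
\begin{aligned}
(I+dG)(f_{\varepsilon,u}-\bar f)&=\tilde bz-\varepsilon d\,Q_\varepsilon f_{\varepsilon,u},\\
(I+Gc)z&=SR_\varepsilon(u-\bar u)+S(R_\varepsilon\bar u-\bar u)-\varepsilon Q_\varepsilon a(\cdot,y_{\varepsilon,u}).
\end{aligned}
$$

The operators $Q_\varepsilon$ are uniformly bounded in $L^2(\Omega)$, and from $L^p(\Omega)$ to $L^\infty(\Omega)$ if $\Omega$ is convex. Take $T_{\varepsilon,u}=(I+dG)^{-1}\tilde b\,(I+Gc)^{-1}$ and use the properties of (3.4). Estimate (4.6) follows from (4.5) with $q=2$. ∎

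## 5. Study of the adjoint equation

We now estimate $\eta_q$ and $\sigma_q$, first in general convex domains.

**Proposition 5.1.** *Let $\Omega$ be convex.*

*(a) $S^*$ is bounded from $L^2(\Omega)$ to $H^{1/2}(\Gamma)$.*

*(b) $\|R_\varepsilon S^*f-S^*f\|_1\le C\varepsilon\|f\|_{BV(\Omega)}$.*

*(c) For $0<s<1$, $\|R_\varepsilon v-v\|_\infty\le C\varepsilon^s\|v\|_{C^{0,s}(\Gamma)}$. Consequently $\|R_\varepsilon v-v\|_\infty\to0$ for $v\in C(\Gamma)$.*

*Proof.* (a) By splitting $f=f^+-f^-$, we may assume $f\ge0$. Let $\varphi=Gf$, $h=S^*f\ge0$ and $w=|\nabla\varphi|$. The trace of $\nabla\varphi$ is $-h\nu$. Hence $h$ is the trace of $w$, and $\|w\|_{H^1(\Omega)}\le C\|f\|_{L^2(\Omega)}$ by (F2).

(b) Suppose first that $0\le f\in C_c^\infty(\Omega)$, and keep the notation of (a). We claim that

$$\int_\Omega\nabla w\cdot\nabla\zeta\le\int_\Omega|\nabla f|\,\zeta\quad\text{for }0\le\zeta\in H^1(\Omega).\tag{5.1}$$

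Exhaust $\Omega$ by increasing smooth convex domains $\Omega_k\supset\operatorname{supp}f$. Let $\varphi_k$ solve the Dirichlet problem in $\Omega_k$ with source $f$, and put $w_k=(|\nabla\varphi_k|^2+k^{-2})^{1/2}$. Then

$$w_k\Delta w_k+|\nabla w_k|^2=|\nabla^2\varphi_k|^2-\nabla\varphi_k\cdot\nabla f,\qquad|\nabla w_k|\le|\nabla^2\varphi_k|,$$

so $-\Delta w_k\le|\nabla f|$. Let $H\ge0$ be the sum of the principal curvatures of $\partial\Omega_k$. On this boundary $0=\Delta\varphi_k=\partial^2_{\nu\nu}\varphi_k+H\partial_\nu\varphi_k$, and therefore

$$w_k\partial_\nu w_k=-H(\partial_\nu\varphi_k)^2\le0.$$

Thus (5.1) holds for $w_k$ in $\Omega_k$. The zero extensions of $\varphi_k$ converge to $\varphi$ in $H_0^1(\Omega)$, and $\|\nabla w_k\|_{L^2(\Omega_k)}\le\|f\|_{L^2(\Omega)}$. Hence $1_{\Omega_k}\nabla w_k\rightharpoonup\nabla w$ in $L^2(\Omega)$, which proves (5.1).

Let $v$ be the indicator of $\{h>R_\varepsilon h\}$ and put $\zeta=SR_\varepsilon v$, so that $0\le\zeta\le1$. Test equation (3.2) for $\zeta$ with $w$. By (5.1),

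$$\int_\Gamma(h-R_\varepsilon h)^+=\int_\Gamma h\,(v-R_\varepsilon v)=\varepsilon\int_\Omega\nabla\zeta\cdot\nabla w\le\varepsilon\|\nabla f\|_{L^1(\Omega)}.$$

Since $h-R_\varepsilon h$ has integral zero, $\|h-R_\varepsilon h\|_1\le2\varepsilon\|\nabla f\|_{L^1(\Omega)}$.

For general $f\in BV(\Omega)$, extend $f^\pm$ by zero, contract towards an interior point, and mollify. This gives nonnegative functions in $C_c^\infty(\Omega)$ that converge to $f^\pm$ in $L^1$ and whose gradients have $L^1$ norm at most $C\|f\|_{BV(\Omega)}$. We pass to the limit using the continuity of $S^*$ in $L^1$.

(c) Fix $\xi\in\Gamma$. Choose coordinates in which $\xi=(0,\dots,0,\varepsilon)$ and $\Omega\subset\{x_n>\varepsilon\}$. With $A=(n+s-2)/(1-s)$, the function

$$\Phi(x)=|x|^s+Ax_n^s+(1+A)\varepsilon^s$$

is superharmonic in $\Omega$ and satisfies $|\nabla\Phi|\le(1+A)\varepsilon^{s-1}$ there. Hence $\varepsilon\partial_\nu\Phi+\Phi\ge|x|^s\ge|x-\xi|^s$ on $\Gamma$. By comparison, $|R_\varepsilon v-v(\xi)|\le\|v\|_{C^{0,s}(\Gamma)}\Phi$ on $\Gamma$. Since $\Phi\le C\varepsilon^s$ within distance $\varepsilon$ of $\xi$, and $\xi$ is arbitrary, the estimate follows. The last claim follows by density. ∎

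**Corollary 5.2.** *If $\Omega$ is convex, then $\eta_2(\varepsilon)=o(\varepsilon^{1/2})$ and $\sigma_1(\varepsilon)+\sigma_2(\varepsilon)\le C\varepsilon$. If also $\bar f\in BV(\Omega)$, then $\eta_1(\varepsilon)\le C\varepsilon$.*

*Proof.* Both $g$ and $\bar u=\Pi(g)$ belong to $H^{1/2}(\Gamma)$, the domain of $D^{1/2}$. The spectral theorem and dominated convergence give $\|R_\varepsilon g-g\|_2=o(\varepsilon^{1/2})$. For $f\in L^2(\Omega)$,

$$\Big|\int_\Omega f\,S(\bar u-R_\varepsilon\bar u)\Big|=\varepsilon\,\big|(R_\varepsilon D^{1/2}\bar u,\,D^{1/2}S^*f)_{L^2(\Gamma)}\big|\le C\varepsilon\|f\|_{L^2(\Omega)}.$$

This bounds $\sigma_2$, and hence $\sigma_1$. The last claim follows from Proposition 5.1(b). ∎

For re-entrant corners we need to localize. If $\chi\in C^\infty(\mathbb R^n)$ and $w\in H^1(\Gamma)$, then (F1), applied to $\chi Sw-S(\chi w)$, gives

$$D(\chi w)=\chi Dw+w\,\partial_\nu\chi-S^*\big(2\nabla\chi\cdot\nabla Sw+(\Delta\chi)Sw\big).\tag{5.2}$$

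**Lemma 5.3.** *Let $v\in L^2(\Gamma)$, and let $V\subset\Gamma$ be at positive distance from $\operatorname{supp}v$. Then $\|R_\varepsilon v\|_{L^2(V)}\le C\varepsilon$. If $n=2$, also $\|R_\varepsilon v\|_{L^\infty(V)}\le C\varepsilon^{1/2}$.*

*Proof.* Take smooth functions $\chi,\chi_1$ vanishing near $\operatorname{supp}v$, with $\chi=1$ on $V$ and $\chi_1=1$ on $\operatorname{supp}\chi$. Put $w=R_\varepsilon v$ and $z=Sw$. Testing (3.2) with $\chi_1^2z$ gives

$$\|\nabla(\chi_1z)\|_{L^2(\Omega)}\le\|z\nabla\chi_1\|_{L^2(\Omega)}\le C.$$

By (5.2), $(I+\varepsilon D)(\chi w)=\varepsilon h_\varepsilon$ with $\|h_\varepsilon\|_2\le C$. So $\chi w=\varepsilon R_\varepsilon h_\varepsilon$, and Lemma 3.1 applies. ∎

**Proposition 5.4.** *Let $\Omega$ and $q$ be as in Theorem 2.1. Then $\eta_q+\sigma_q$ is bounded by the right-hand side of* (2.2) *if $q<p$, and by that of* (2.3) *under* (A3). *Moreover, $\bar u\in C(\Gamma)$ and $\|\Pi(R_\varepsilon g)-\Pi(g)\|_\infty\to0$. If $\Omega$ is convex, then $\sigma_\infty\to0$; if in addition* (A3) *holds and $\lambda<2$, then $\eta_\infty+\sigma_\infty\le C\varepsilon^{\lambda-1}$.*

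*Proof. Step 1: removal of the poles.* By Lemma A.1(b), at each re-entrant vertex $g$ is bounded, tends to $+\infty$, or tends to $-\infty$. Choose smooth cut-off functions $\zeta_\pm$ with values in $[0,1]$ and disjoint supports. We require $\zeta_\pm=1$ near the vertices where $g\to\pm\infty$, and $\zeta_\pm=0$ near all other vertices. We also require $g>\beta$ on a neighborhood in $\Gamma$ of $\Gamma\cap\operatorname{supp}\zeta_+$, and $g<\alpha$ on a neighborhood of $\Gamma\cap\operatorname{supp}\zeta_-$. If $\Omega$ is convex, take $\zeta_\pm=0$. Define

$$\varphi_0=(1-\zeta_+-\zeta_-)\bar\varphi,\qquad g_0=N^{-1}\partial_\nu\varphi_0+\beta\zeta_++\alpha\zeta_-,$$
$$g_+=\zeta_+(g-\beta),\qquad g_-=\zeta_-(\alpha-g).$$

Then $g=g_0+g_+-g_-$, $g_\pm\ge0$, and $\bar u=\Pi(g_0)$. The sets $V_+=\{g_0\ge\beta\}$ and $V_-=\{g_0\le\alpha\}$ are neighborhoods of the supports of $g_+$ and $g_-$. Since $R_\varepsilon g_\pm\ge0$,

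$$\Pi(g)=\Pi\big(g_0+1_{V_+}R_\varepsilon g_+-1_{V_-}R_\varepsilon g_-\big).$$

Consequently

$$|\Pi(R_\varepsilon g)-\Pi(g)|\le|R_\varepsilon g_0-g_0|+1_{\Gamma\setminus V_+}R_\varepsilon g_++1_{\Gamma\setminus V_-}R_\varepsilon g_-.\tag{5.3}$$

Composing competitors with $\Pi$ shows that $K_q(\varepsilon,\bar u)\le K_q(\varepsilon,g_0)+C\varepsilon$. With Lemmas 3.1, 3.2 and 5.3 we obtain

$$\eta_q(\varepsilon)+\sigma_q(\varepsilon)\le C\big(K_q(\varepsilon,g_0)+\varepsilon\big).\tag{5.4}$$

*Step 2: data in $L^p$.* Away from the edges, $\nabla\bar\varphi$ is Hölder continuous up to the boundary. So $-\Delta\varphi_0$ is in $L^p(\Omega)$, and it is bounded or Hölder continuous if $\bar f$ is. By Lemma A.1, $\varphi_0$ satisfies (A.1) with $m=p$, for every $\mu\le\lambda$ with $1<\mu<2-2/p$. For $q<p$, Lemma A.2(a) gives

$$K_q(\varepsilon,g_0)\le C\big(\varepsilon^{1-1/p}+E_q(\mu,\varepsilon)\big).$$

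If $\lambda<2-2/p$, take $\mu=\lambda$. Otherwise take $\mu$ so close to $2-2/p$ that $\mu-1+1/q>1-1/p$. In both cases we obtain the bound in (2.2). In particular $K_2(\varepsilon,g_0)\le C\varepsilon^s$ for some $s>1/2$, so $g_0\in H^{s'}(\Gamma)$ for some $s'>1/2$.

*Step 3: Hölder data.* Under (A3), $\bar f$ is bounded. Lemmas A.1 and A.2(b), with $m=\infty$, show that $g_0$ and $\bar u$ belong to $C^{0,\mu-1}(\Gamma)$ whenever $\mu\le\lambda$ and $1<\mu<2$. Hence $\bar y$ and $\bar\varphi$ are Hölder continuous on $\overline\Omega$ [10, Thm. 8.29], and so is $\bar f$. Lemma A.2(b) now gives $K_q(\varepsilon,g_0)\le CE_q(\mu,\varepsilon)$. Take $\mu=\lambda$ if $\lambda<2$, and $\mu\in(2-1/q,2)$ otherwise. This gives the bound in (2.3). If $\Omega$ is convex and $\lambda<2$, Proposition 5.1(c) gives $\eta_\infty+\sigma_\infty\le C\varepsilon^{\lambda-1}$.

*Step 4: uniform convergence.* Let $\Omega$ be convex. By Lemmas A.1 and A.2(b), $S^*f$ is continuous for bounded $f$. Since $S^*:L^p(\Omega)\to L^\infty(\Gamma)$ is bounded, $g$ and $\bar u$ are continuous, and Proposition 5.1(c) applies to both. If $\Omega$ is a nonconvex polygon, $g_0\in H^{s'}(\Gamma)\subset C(\Gamma)$, and we use (5.3) with Lemmas 3.1(c) and 5.3. ∎

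## 6. Second order conditions and error estimates

The results of this section, up to Corollary 6.3, hold in every Lipschitz domain considered in the introduction.

**Lemma 6.1.** *For all small $\delta>0$ and all sufficiently small $\varepsilon$, problem $(P_\varepsilon)$ has a local solution $u_\varepsilon$ with $\|u_\varepsilon-\bar u\|_2<\delta$.*

*Proof.* We first show that $\bar u$ is a strict local minimum in $L^2(\Gamma)$. Otherwise there are $u_k\in U_{ad}$ with $t_k=\|u_k-\bar u\|_2\to0$, $t_k>0$ and $J(u_k)\le J(\bar u)$. Along a subsequence, $(u_k-\bar u)/t_k\rightharpoonup v$ and $y_{u_k}\to\bar y$ almost everywhere. By (3.5), $(y_{u_k}-\bar y)/t_k\to\xi_v$ in $L^2(\Omega)$.

The limit $v$ satisfies the sign conditions of $C_{\bar u}$, so $(\bar u-g)v\ge0$. Dividing (4.1) by $t_k$ gives $\int_\Gamma(\bar u-g)v\le0$. Hence $v\in C_{\bar u}$. Dividing (4.1) by $t_k^2$ and dropping its nonnegative first term gives $N+\int_\Omega\bar b\,\xi_v^2\le0$. Thus $v\ne0$, and $J''(\bar u)v^2\le0$ because $\|v\|_2\le1$. This contradicts (2.1).

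Take $\delta$ so small that $\bar u$ is the only minimizer of $J$ on $\{u\in U_{ad}:\|u-\bar u\|_2\le\delta\}$. By the direct method, $J_\varepsilon$ has a minimizer $u_\varepsilon$ on this set. If $u_\varepsilon\rightharpoonup u$ along a sequence $\varepsilon\to0$, Lemma 3.3 yields

$$J(u)\le\liminf J_\varepsilon(u_\varepsilon)\le\limsup J_\varepsilon(u_\varepsilon)\le\lim J_\varepsilon(\bar u)=J(\bar u).$$

So $u=\bar u$, and the norms converge. Hence $u_\varepsilon\to\bar u$ strongly, and $\|u_\varepsilon-\bar u\|_2<\delta$ for small $\varepsilon$. ∎

The next estimate is the link between the residuals and the error. It keeps the projection inside $\eta_q$, which is needed at re-entrant corners, and it is not restricted to $q=2$.

**Theorem 6.2.** *Let $q$ be admissible. There are $\delta,\varepsilon^*,C>0$ such that every stationary point $u$ of $(P_\varepsilon)$, with $\varepsilon<\varepsilon^*$ and $\|u-\bar u\|_2<\delta$, satisfies*
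$$\|u-\bar u\|_q\le C\big(\eta_q(\varepsilon)+\sigma_q(\varepsilon)\big).\tag{6.1}$$

*Proof.* Otherwise there are $\varepsilon_k\to0$ and stationary points $u_k\to\bar u$ in $L^2(\Gamma)$ with

$$t_k:=\|u_k-\bar u\|_q>k\big(\eta_q(\varepsilon_k)+\sigma_q(\varepsilon_k)\big).$$

We abbreviate the indices $(\varepsilon_k,u_k)$ by $k$ and pass to subsequences as needed. Put

$$v_k=\frac{u_k-\bar u}{t_k},\qquad F_k=\frac{f_k-\bar f}{t_k},\qquad h_k=-N^{-1}R_kS^*F_k.$$

By Lemma 3.2, $SR_kv_k$ converges to some $Z$ in $L^m(\Omega)$. By Lemma 3.3, $y_k\to\bar y$ almost everywhere. Lemma 4.2 then gives

$$F_k\to TZ\ \text{ in }L^m(\Omega),\qquad h_k\to h:=-N^{-1}S^*TZ\ \text{ in }L^1(\Gamma).\tag{6.2}$$

Since $R_kg_k=R_kg+t_kh_k$ and $\Pi$ is nondecreasing and $1$-Lipschitz,

$$\Pi(R_kg_k)-\Pi(R_kg)=t_k\theta_kh_k$$

for some measurable $\theta_k$ with values in $[0,1]$. We set $\theta_k=0$ where $h_k=0$. By (4.3) and the choice of $t_k$,

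$$\|v_k-\theta_kh_k\|_q=\eta_q(\varepsilon_k)/t_k\to0.\tag{6.3}$$

By (4.6), both $R_kg_k$ and $R_kg$ converge to $g$ in $L^2(\Gamma)$, and we may assume that they converge almost everywhere. Therefore $\theta_k\to0$ almost everywhere on $\{g\notin[\alpha,\beta]\}$. Let $\theta$ be a weak* limit of $\theta_k$ in $L^\infty(\Gamma)$. Then $v_k\rightharpoonup v:=\theta h$ in $L^1(\Gamma)$. The function $v$ vanishes where $g\notin[\alpha,\beta]$, and it inherits from $v_k$ the sign conditions of $C_{\bar u}$.

We next identify $Z$. For $\phi\in L^\infty(\Gamma)$, the functions $R_k\phi$ are uniformly bounded and converge to $\phi$ in measure. The $v_k$ are equi-integrable by (6.2) and (6.3). Hence

$$\int_\Gamma\phi\,R_kv_k=\int_\Gamma v_k\,R_k\phi\to\int_\Gamma v\phi.$$

Since $R_kv_k$ is bounded in $L^q(\Gamma)$, it follows that $v\in L^q(\Gamma)$ and $Z=Sv$. Thus

$$v=\theta h,\qquad h=-N^{-1}S^*TSv.$$

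If $q<2$, then $\Omega$ is convex. By Lemma 3.2, these identities raise the integrability exponent of $v$ by a fixed factor $\tau>1$, and this can be repeated. So in all cases $v,h\in L^2(\Gamma)$ and $v\in C_{\bar u}$. By (4.4),

$$J''(\bar u)v^2=N\int_\Gamma(v^2-vh)=N\int_\Gamma\theta(\theta-1)h^2\le0.$$

Condition (2.1) forces $v=0$. Then $Z=0$ and $F_k\to0$ in $L^m(\Omega)$, so $\|h_k\|_q\to0$ by Lemma 3.2. Now (6.3) contradicts $\|v_k\|_q=1$. ∎

**Corollary 6.3.** *One can choose $\delta$ and $\varepsilon^*$ so that the conclusion of Lemma 6.1 holds and* (6.1) *holds for every admissible $q$, with $C$ depending on $q$.*

*Proof.* Choose them for $q=2$. By (6.1), all stationary points in the ball converge to $\bar u$ in $L^2(\Gamma)$, uniformly as $\varepsilon\to0$. So for any other $q$, (6.1) holds when $\varepsilon$ is small. For the remaining $\varepsilon$ it is trivial, since $\sigma_q(\varepsilon)\ge\varepsilon$ and $U_{ad}$ is bounded in $L^\infty(\Gamma)$. ∎

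*Proof of Theorem 2.1.* Corollary 6.3 and Proposition 5.4 give everything except the uniform convergence on a nonconvex polygon. In that case (2.2), Proposition 5.4 and (4.6) give $\|g_{\varepsilon,\bar u_\varepsilon}-g\|_2\le C\varepsilon^s$ with $s>1/2$. By (4.3) and Lemma 3.1(c),

$$\|\bar u_\varepsilon-\bar u\|_\infty\le C\varepsilon^{s-1/2}+\|\Pi(R_\varepsilon g)-\Pi(g)\|_\infty\to0.\qquad∎$$

*Proof of Theorem 2.2.* Corollaries 5.2 and 6.3 give the $L^2$ statement and (2.5) for $q=1$. The other values of $q$ follow from $|\bar u-\bar u_\varepsilon|\le\beta-\alpha$. ∎

## 7. Lower bounds

Suppose that $\Gamma$ contains a flat piece isometric to $(0,l)^{n-1}$, with coordinates $(t,z)$, where $t\in(0,l)$. The definition of $K_q$ gives

$$\|v(\cdot+\varepsilon,\cdot)-v\|_{L^q((0,l-\varepsilon)\times(0,l)^{n-2})}\le CK_q(\varepsilon,v).\tag{7.1}$$

**Lemma 7.1.** *Let $\mu>1$ and $1<q<\infty$. If $c_1t^{\mu-1}\le|v(t,z)|\le c_2t^{\mu-1}$ on such a piece, with $c_1>0$, then $K_q(\varepsilon,v)\ge cE_q(\mu,\varepsilon)$ for small $\varepsilon$.*

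*Proof.* Fix $\vartheta\in(0,1)$ with $c_2\vartheta^{\mu-1}\le c_1/2$, and let $k_0=\lfloor l/\varepsilon\rfloor-1$. For $0<t<\vartheta\varepsilon$ and $1\le k\le k_0$,

$$|v(t+k\varepsilon,z)-v(t,z)|\ge\tfrac12c_1(k\varepsilon)^{\mu-1}.$$

Hardy's inequality for sequences therefore gives

$$\sum_{k=1}^{k_0}k^{-q}(k\varepsilon)^{(\mu-1)q}\le C\sum_{k=1}^{k_0}|v(t+k\varepsilon,z)-v(t+(k-1)\varepsilon,z)|^q.$$

Integrate over $t\in(0,\vartheta\varepsilon)$ and $z$, and use (7.1). This yields

$$K_q(\varepsilon,v)^q\ge c\,\varepsilon^{1+(\mu-1)q}\sum_{k\le k_0}k^{(\mu-2)q}\ge cE_q(\mu,\varepsilon)^q.\qquad∎$$

**Lemma 7.2.** *Let $\Omega$ be a convex polytope, and let $\chi\in C_c^\infty(\mathbb R^n)$ be such that $\alpha<\bar u<\beta$ on $\Gamma\cap\operatorname{supp}\chi$. For small $\varepsilon$,*
$$K_2(\varepsilon,\chi\bar u)\le C\big(\|\bar u-\bar u_\varepsilon\|_2+\varepsilon\big).$$

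*Proof.* Put $g_\varepsilon=g_{\varepsilon,\bar u_\varepsilon}$ and $w=R_\varepsilon g_\varepsilon$. By uniform convergence, $\bar u_\varepsilon=w$ and $\bar u=g$ on $\Gamma\cap\operatorname{supp}\chi$ for small $\varepsilon$. On this set

$$\varepsilon Dw=g_\varepsilon-w=(g_\varepsilon-g)+(\bar u-\bar u_\varepsilon).$$

By (4.6) and Corollary 5.2, $\varepsilon\|\chi Dw\|_2\le C(\|\bar u-\bar u_\varepsilon\|_2+\varepsilon)$. By Proposition 5.1(a), $g_\varepsilon$ is bounded in $H^{1/2}(\Gamma)$, and hence so is $w$. Now (5.2) and (3.1) give $\|\chi w\|_{H^1(\Gamma)}\le C(\|\chi Dw\|_2+1)$. Use $\chi w$ as a competitor in the definition of $K_2$. ∎

*Proof of Theorem 2.3.* (a) The continuous function $\bar u$ vanishes at the given point of $e$, so the constraints are inactive nearby. Lemmas 7.1 and 7.2 give

$$cE_2(\lambda_e,\varepsilon)\le C(\|\bar u-\bar u_\varepsilon\|_2+\varepsilon).$$

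The last term can be absorbed because $\lambda_e\le3/2$.

For the other parts take $N=1$, $a=0$ and $L(x,y)=f(x)y$, with $f\in L^p(\Omega)$ such that $g=-S^*f$ is bounded. Take $\beta=-\alpha>\|g\|_\infty$. Then (2.1) holds, $\bar u=g$, and $\bar u_\varepsilon=R_\varepsilon g$. If $g$ is not constant, the spectral theorem gives

$$\int_\Gamma(g-R_\varepsilon g)g\ge\varepsilon\int_\Gamma(DR_1g)\,g=c\varepsilon,\qquad c>0.$$

Together with Lemma 3.1(b), this yields

$$\|\bar u-\bar u_\varepsilon\|_1\ge c\varepsilon,\qquad\|\bar u-\bar u_\varepsilon\|_q\ge cK_q(\varepsilon,g),\tag{7.2}$$

the second bound holding whenever (3.1) does.

(b) Let $\lambda$ be the least of the numbers $\pi/\omega_e$ with $\omega_e<\pi$ and $2\pi/\omega_e$ with $\omega_e>\pi$. Use cylindrical coordinates $(r,\theta,z)$ about an edge where it is attained. Set $\varphi=\chi_1(r)\chi_2(z)r^\lambda\sin\lambda\theta$, where the cut-off functions equal $1$ near a relative interior point of the edge and have small supports. Then $f=-\Delta\varphi$ is Lipschitz, and $|g|=\lambda r^{\lambda-1}$ near that point. Since $g$ is bounded, $\lambda$ is the exponent defined in Section 2. Lemma 7.1 and (7.2) reverse (2.3).

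If $\Omega$ is convex and $\lambda<2$, choose $q_2>q_1>1/(2-\lambda)$. Apply the inequality $\|v\|_{q_2}^{q_2}\le\|v\|_\infty^{q_2-q_1}\|v\|_{q_1}^{q_1}$ to $v=\bar u-\bar u_\varepsilon$. The two-sided bounds for $q_1$ and $q_2$ then reverse (2.4).

(c) Place a facet in $\{x_n=0\}$, with $\Omega\subset\{x_n>0\}$. Let $\chi\not\equiv0$ be a cut-off function supported in the interior of this facet, and let $\chi_0\in C_c^\infty(\mathbb R)$ equal $1$ near $0$. For small $\varepsilon$ put

$$\varphi_\varepsilon=\chi(x_1,\dots,x_{n-1})\,x_n\,\chi_0(x_n/\varepsilon)\cos(\pi x_1/\varepsilon).$$

Then $\|\Delta\varphi_\varepsilon\|_{L^p(\Omega)}\le C\varepsilon^{-1+1/p}$, and $K_q(\varepsilon,\partial_\nu\varphi_\varepsilon)\ge c$ by (7.1). By Lemma 3.1(b), the operator $(R_\varepsilon-I)S^*:L^p(\Omega)\to L^q(\Gamma)$ has norm at least $c\varepsilon^{1-1/p}$. The uniform boundedness principle provides the required $f$. The function $S^*f$ is bounded by Lemma 3.2.

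(d) Let $\Omega$ be the interior of the convex hull of the points $(\cos\frac1j,\sin\frac1j)$, $j\ge1$. The angles $\omega_j$ at these vertices tend to $\pi$. Put $\lambda_j=\pi/\omega_j$ and

$$\varphi=\sum_{j\ge2}\gamma_j\,\chi_j(r_j)\,r_j^{\lambda_j}\sin\lambda_j\theta_j.$$

Here $(r_j,\theta_j)$ are polar coordinates at the $j$-th vertex, and the cut-off functions have small disjoint supports. The $\gamma_j>0$ decrease so fast that $f=-\Delta\varphi$ is Lipschitz. For $1<q<\infty$ and each $j$, Lemma 7.1 and (7.2) bound the error below by $c_jE_q(\lambda_j,\varepsilon)$ for small $\varepsilon$. Since $\lambda_j\to1$, the claim follows. For $q=1$ use the first bound in (7.2). ∎

## 8. An example

The test problem of [5, Sect. 8] has $\Omega=(0,1)^2$, $a=0$, $N=1$, $\beta=-\alpha=1$ and

$$L=\tfrac12(y-y_d)^2,\qquad y_d=|x|^{-2/3}.$$

Since $y_d\in L^p(\Omega)$ only for $p<3$, estimate (1.1) gives every order below $2/3$. The computations in [5], made on a fixed mesh, suggest the order $0.67$.

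**Proposition 8.1.** *For this problem, $c\varepsilon^{5/6}\le\|\bar u-\bar u_\varepsilon\|_2\le C\varepsilon^{5/6}$ for small $\varepsilon$.*

*Proof.* Condition (2.1) holds since $J''(\bar u)v^2\ge\|v\|_2^2$, and $\bar y$ is Hölder continuous by [5, Lem. 4.1]. Let $\chi$ be a radial cut-off function at the origin, and put

$$\psi=\tfrac9{16}\,\chi(r)\,r^{4/3}\Big(1-2\cos\big(\tfrac43\theta-\tfrac\pi3\big)\Big).$$

Then $\psi=0$ on $\Gamma$, $\Delta\psi=y_d$ near the origin, and $\partial_\nu\psi=\frac{3\sqrt3}4\chi r^{1/3}$. Thus $\Delta(\bar\varphi-\psi)$ is Hölder continuous. Lemmas A.1 and A.2(b), with $\mu=7/4$, give

$$g=\tfrac{3\sqrt3}4\chi r^{1/3}+h,\qquad|h|\le Cr^{3/4},\qquad K_2(\varepsilon,h)\le C\varepsilon.$$

The competitor $\chi r^{1/3}\min\{1,r/\varepsilon\}$ shows that $K_2(\varepsilon,\chi r^{1/3})\le C\varepsilon^{5/6}$. The upper bound follows from (5.4) and Theorem 6.2. Near the origin $\bar u=g$ is comparable to $r^{1/3}$, so Lemmas 7.1 and 7.2 give the lower bound. ∎

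## Appendix A: Regularity results near edges

In this appendix $\Omega$ is a convex polytope or a polygon, $n<m\le\infty$, $f\in L^m(\Omega)$ and $\varphi=Gf$. We fix $\mu$ with $1<\mu<2-2/m$ and consider the growth condition

$$\|\varphi\|_{L^m(\Omega\cap\{\rho<t\})}\le Ct^{\mu+2/m}\quad\text{for all }t>0.\tag{A.1}$$

### A.1. Growth of the solution

Part (b) of the next lemma is a form of the classical corner expansion [11, Ch. 4]. In the plane, the bound $\varphi=O(\rho^\mu)$ implies (A.1).

**Lemma A.1.** *(a) If $\Omega$ is a convex polytope and $\mu\le\pi/\omega_e$ for all edges, then* (A.1) *holds.*

*(b) Let $\Omega$ be a polygon, $(r,\theta)$ polar coordinates at a vertex $e$, and $\kappa=\pi/\omega_e$. If $\kappa>1$ and $\mu\le\kappa$, then $\varphi=O(r^\mu)$. If $\kappa<1$ and $\mu\le2\kappa$, there is $\gamma\in\mathbb R$, independent of $\mu$, such that*
$$\varphi=\gamma r^\kappa\sin\kappa\theta+O(r^\mu),\qquad\partial_\nu\varphi=-\gamma\kappa r^{\kappa-1}+o(1).$$

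*Proof.* Let $\Lambda$ be the infinite plane sector of opening $\pi/\kappa$. The map $z\mapsto z^\kappa$ shows that its Green function is invariant under dilations and that, for $|x|<|y|$,

$$G_\Lambda(x,y)=\frac1\pi\sum_{j\ge1}\frac1j\Big(\frac{|x|}{|y|}\Big)^{j\kappa}\sin(j\kappa\theta_x)\sin(j\kappa\theta_y).$$

If $\kappa>1$, put $H=0$. If $\kappa<1$, let $H(x,y)$ be the first term of this series, for all $x,y\in\Lambda$. Under the conditions on $\mu$ in (b), we claim that for fixed $l$ and $|x|<l$

$$\|G_\Lambda(x,\cdot)-H(x,\cdot)\|_{L^{m'}(\Lambda\cap\{|y|<l\})}\le C|x|^\mu.\tag{A.2}$$

On $\{|y|>2|x|\}$ the difference is at most $C(|x|/|y|)^\mu$, and $\mu m'<2$. On $\{|y|\le2|x|\}$ we rescale. The singularity of $G_\Lambda$ is logarithmic, and $\kappa m'<2$ when $H\ne0$. So the norm over this set is at most $C|x|^{2/m'}\le C|x|^\mu$. This proves (A.2).

(b) Let $\chi$ be a radial cut-off function at $e$. Then $F=-\Delta(\chi\varphi)$ is in $L^m(\Lambda)$ and has bounded support. By the maximum principle, $\chi\varphi=\int_\Lambda G_\Lambda(\cdot,y)F(y)\,dy$. Hölder's inequality and (A.2) give the expansions of $\varphi$. Rescaled local estimates show that the remainder has gradient $O(r^{\mu-1}+r^{1-2/m})$, which gives the expansion of $\partial_\nu\varphi$.

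(a) Fix an edge. By convexity, $\Omega$ lies in a wedge $W=\Lambda\times\mathbb R^{n-2}$ of opening $\pi/\mu$ whose axis contains this edge. Extending $f$ by zero, we have $|\varphi|\le G_W|f|$. The kernel $G_W$ is of convolution type in the variable $z\in\mathbb R^{n-2}$. Its integral in $z$ equals $G_\Lambda$, as one sees by integrating the product heat kernel in time. Young's inequality in $z$, and (A.2) with $\kappa=\mu$, give

$$\|\varphi(x,\cdot)\|_{L^m(\mathbb R^{n-2})}\le\int_\Lambda G_\Lambda(x,y)\,\|f(y,\cdot)\|_{L^m(\mathbb R^{n-2})}\,dy\le C|x|^\mu.$$

Take the $L^m$ norm over $|x|<t$ and sum over the edges. ∎

### A.2. Estimates in terms of $\varepsilon$

**Lemma A.2.** *Assume* (A.1)*, and let $h=\partial_\nu\varphi$.*

*(a) If $1<q<m<\infty$, then $K_q(\varepsilon,h)\le C\big(\varepsilon^{1-1/m}+E_q(\mu,\varepsilon)\big)$.*

*(b) If $m=\infty$, then $|h|\le C\rho^{\mu-1}$ and $h\in C^{0,\mu-1}(\Gamma)$. If also $f$ is Hölder continuous, then $K_q(\varepsilon,h)\le CE_q(\mu,\varepsilon)$ for $1<q<\infty$.*

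*Proof.* There is $c_0\in(0,1/2)$ such that $\Omega\cap B(x,c_0\rho(x))$ is a half-ball for every $x\in\Gamma$ with $\rho(x)>0$. Cover these points by Whitney balls $B_i=B(x_i,r_i)$, with $x_i\in\Gamma$ and $r_i=c_0\rho(x_i)/4$, such that the balls $4B_i$ have bounded overlap. Let $\{\chi_i\}$ be a partition of unity on $\Gamma\cap\{\rho>0\}$ with $\operatorname{supp}\chi_i\subset2B_i$ and $|\nabla\chi_i|\le C/r_i$. Note also that $\Gamma\cap\{\rho<t\}$ has surface measure at most $Ct$.

(a) Let $F_i$ and $\Phi_i$ be the $L^m(\Omega\cap4B_i)$ norms of $f$ and $\varphi$. We claim that there are functions $w_i$, supported in $\Gamma\cap3B_i$ and equal to zero if $r_i<\varepsilon$, such that

$$\|\chi_ih-w_i\|_m+\varepsilon\|w_i\|_{W^{1,m}(\Gamma)}\le C\big(\varepsilon^{1-1/m}F_i+\min\{\varepsilon,r_i\}\,r_i^{-2-1/m}\Phi_i\big).\tag{A.3}$$

By scaling, it suffices to consider a ball of radius $1$, with $\varepsilon$ replaced by $\varepsilon/r_i$. Extend $\varphi$ and $f$ to $4B_i$ by odd reflection. Split $\varphi$ into the solution of the homogeneous Dirichlet problem in $4B_i$ with source $f$ and a harmonic function. The $W^{2,m}$ estimate, the trace theorem and interior estimates give $\chi_ih=h_1+h_2$, with both terms supported in $2B_i$ and

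$$\|h_1\|_{W^{1-1/m,m}(\Gamma)}\le CF_i,\qquad\|h_2\|_{W^{1,m}(\Gamma)}\le C(F_i+\Phi_i).$$

If $\varepsilon\le1$, let $w_i$ be the sum of $h_2$ and the mollification of $h_1$ at scale $\varepsilon$. Otherwise take $w_i=0$. This proves (A.3).

Set $w=\sum_iw_i$, a finite sum. For dyadic $t$, group the indices with $t\le r_i<2t$. In each group,

$$\sum F_i^m\le C,\qquad\sum\Phi_i^m\le Ct^{\mu m+2},$$

by (A.1), and the union of the sets $\Gamma\cap3B_i$ has measure at most $Ct$. Bounded overlap and Hölder's inequality in each group yield

$$K_q(\varepsilon,h)^q\le C\sum_t\Big(t^{1-q/m}\,\varepsilon^{(1-1/m)q}+\min\{\varepsilon,t\}^q\,t^{(\mu-2)q+1}\Big).$$

The sum runs over dyadic $t\le C$. Its first part is at most $C\varepsilon^{(1-1/m)q}$, because $q<m$. Its second part is at most $CE_q(\mu,\varepsilon)^q$.

(b) Now $|\varphi|\le Cr_i^\mu$ in $\Omega\cap4B_i$. Rescaled $C^{1,\mu-1}$ estimates give $|h|\le Cr_i^{\mu-1}$ on $\Gamma\cap2B_i$, and a bound independent of $i$ for the $C^{0,\mu-1}$ seminorm of $h$ there. Two boundary points that do not lie in a common ball $2B_i$ are at distance at least a fixed multiple of the larger of their values of $\rho$. Hence $h\in C^{0,\mu-1}(\Gamma)$.

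If $f$ is Hölder continuous, the boundary Schauder estimates in the half-balls give $|\nabla_\Gamma h|\le C\rho^{\mu-2}$. The function $w=h\min\{1,\rho/\varepsilon\}$ therefore satisfies

$$|h-w|+\varepsilon|\nabla_\Gamma w|\le C\varepsilon(\rho+\varepsilon)^{\mu-2}.$$

The $L^q(\Gamma)$ norm of the right-hand side is at most $CE_q(\mu,\varepsilon)$. ∎

## References

[1] T. Apel, M. Mateos, J. Pfefferer and A. Rösch, On the regularity of the solutions of Dirichlet optimal control problems in polygonal domains. *SIAM J. Control Optim.* **53** (2015) 3620–3641.

[2] T. Apel, M. Mateos, J. Pfefferer and A. Rösch, Error estimates for Dirichlet control problems in polygonal domains: quasi-uniform meshes. *Math. Control Relat. Fields* **8** (2018) 217–245.

[3] F. Ben Belgacem, H. El Fekih and H. Metoui, Singular perturbation for the Dirichlet boundary control of elliptic problems. *ESAIM: M2AN* **37** (2003) 833–850.

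[4] P.L. Butzer and H. Berens, *Semi-Groups of Operators and Approximation*. Springer, Berlin (1967).

[5] E. Casas, M. Mateos and J.-P. Raymond, Penalization of Dirichlet optimal control problems. *ESAIM: COCV* **15** (2009) 782–809.

[6] E. Casas and F. Tröltzsch, A general theorem on error estimates with application to a quasilinear elliptic optimal control problem. *Comput. Optim. Appl.* **53** (2012) 173–206.

[7] M. Costabel and M. Dauge, A singularly perturbed mixed boundary value problem. *Comm. Partial Diff. Eq.* **21** (1996) 1919–1949.

[8] B.E.J. Dahlberg, Estimates of harmonic measure. *Arch. Rational Mech. Anal.* **65** (1977) 275–288.

[9] J. Geng and Z. Shen, The Neumann problem and Helmholtz decomposition in convex domains. *J. Funct. Anal.* **259** (2010) 2147–2164.

[10] D. Gilbarg and N.S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd edn. Springer, Berlin (1983).

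[11] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*. Pitman, Boston (1985).

[12] L.S. Hou and S.S. Ravindran, A penalized Neumann control approach for solving an optimal Dirichlet control problem for the Navier–Stokes equations. *SIAM J. Control Optim.* **36** (1998) 1795–1814.

[13] D. Jerison and C.E. Kenig, The Neumann problem on Lipschitz domains. *Bull. Amer. Math. Soc. (N.S.)* **4** (1981) 203–207.

[14] D. Jerison and C.E. Kenig, The inhomogeneous Dirichlet problem in Lipschitz domains. *J. Funct. Anal.* **130** (1995) 161–219.

[15] V. Maz'ya, Boundedness of the gradient of a solution to the Neumann–Laplace problem in a convex domain. arXiv:0809.2514 (2008).

[16] J. Pfefferer and B. Vexler, Numerical analysis for Dirichlet optimal control problems on convex polyhedral domains. arXiv:2401.02399 (2024).

[17] Z. Shen, A relationship between the Dirichlet and regularity problems for elliptic equations. *Math. Res. Lett.* **14** (2007) 205–213.

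[18] F. Tröltzsch, *Optimal Control of Partial Differential Equations*. American Mathematical Society, Providence (2010).
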